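\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A note on paths in strictly positive formulas\\ and word rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beklemishev proved that a word $A$ rewrites to a word $B$ in a semi-Thue
system $R$ if and only if the sequent $Ap\vdash Bp$ is provable in the
strictly positive modal logic associated with $R$. We give a short proof of
this theorem, for arbitrary alphabets and arbitrary sets of rules. The
nontrivial direction is one induction on sequent proofs, which keeps track of
the words of modalities standing above the occurrences of $p$. It needs no
auxiliary calculus, no transformation of proofs and no Kripke models. The same
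idea extracts from a deep inference derivation of $Bp$ from $Ap$ a rewriting
of $A$ to $B$ of no greater length.
\end{abstract}

This note concerns modal logics whose only connectives are $\top$, $\land$ and
a family of diamonds. A word in the alphabet of diamonds can be prefixed to a
formula, so a rewriting rule $U\mapsto V$ can be read as an axiom
$Up\vdash Vp$. Beklemishev \cite[Theorem~5]{Bek} showed that this reading is
faithful: the resulting logic proves $Ap\vdash Bp$ exactly when $A$ rewrites
to $B$.

The difficulty is that a proof of $Ap\vdash Bp$ may pass through formulas
containing $\land$ and $\top$, and these are not words. In \cite{Bek} the proof
is translated into a deep inference calculus and then cleared of $\top$ and of
$\land$ by two successive elimination procedures. We leave the proof as it is
and regard each formula as a finite \emph{set} of words, conjunction being
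union and $\top$ the empty set. In a provable sequent, every word on the right
is then derivable from some word on the left. This is checked in a line or two
for each rule, and the hard half of the theorem is its special case where both
sets are singletons.

The proof is completed in Section~2. Section~3 recovers the correspondence
between derivations found in \cite{Bek} and ends with a comparison with
earlier arguments, including the semantic ones.

\section{Strictly positive logics}

Let $\Sigma$ be any set of symbols, called \emph{modalities}. \emph{Formulas}
are generated from propositional variables and $\top$ by forming $(C\land D)$
and $aC$, for $a\in\Sigma$. We reserve $C,D,E$ for formulas and
$A,B,U,V,X,Y,Z$ for words over $\Sigma$. The empty word is $\eps$, and $XC$ is
the formula $C$ preceded by the modalities of $X$.

The calculus $\Kp$ of \cite{Bek} derives \emph{sequents} $C\vdash D$. It has
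the axioms
$$C\vdash C,\qquad C\vdash\top,\qquad C\land D\vdash C,\qquad C\land D\vdash D$$
and three rules, called the \emph{syllogism}, \emph{conjunction} and
\emph{modal} rules:
$$\frac{C\vdash D\quad D\vdash E}{C\vdash E}\,,\qquad
  \frac{C\vdash D\quad C\vdash E}{C\vdash D\land E}\,,\qquad
  \frac{C\vdash D}{aC\vdash aD}\,.$$
The \emph{normal logic} $L$ axiomatized by a set $S$ of sequents results from
adding $S$ to $\Kp$, together with the rule of substitution of formulas for
variables. Equivalently, one adds all substitution instances of members of $S$
as axioms and no new rule: a substitution applied throughout a proof in the
latter calculus gives a proof again. We use this second presentation, and
$C\vdash_L D$ means that $C\vdash D$ has a proof in it.

Fix a variable $p$. The set $w(C)$ of \emph{paths} of a formula $C$ is the set
of words given by
$$\begin{array}{ll}
w(p)=\{\eps\}, & w(\top)=w(q)=\varnothing\quad\text{for variables } q\neq p,\\[3pt]
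w(aC)=a\,w(C),\qquad & w(C\land D)=w(C)\cup w(D),
\end{array}$$
where $X\,w(C)$ stands for $\{XZ: Z\in w(C)\}$. Thus a path lists, outermost
first, the modalities having a given occurrence of $p$ in their scope. For
example, the paths of $a(bp\land(p\land c\top))$ are $ab$ and $a$. By the
definition,
$$w(XC)=X\,w(C)\qquad\text{and}\qquad w(Xp)=\{X\}.$$

\section{Word rewriting systems}

Let $R$ be a \emph{word rewriting system} over $\Sigma$, that is, any set of
rules $U\mapsto V$, where either word may be empty. A \emph{step} leads from
$XUY$ to $XVY$, for a rule $U\mapsto V$ of $R$ and any words $X,Y$. We say that
$B$ is \emph{derivable} from $A$, in symbols $A\tto_R B$, if zero or more steps
lead from $A$ to $B$. This relation is reflexive and transitive, and
$X\tto_R Y$ implies $aX\tto_R aY$.

Let $L_R$ be the normal logic axiomatized by the sequents $Up\vdash Vp$ with
$U\mapsto V$ in $R$. Its axioms beyond those of $\Kp$ are therefore the sequents
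$UC\vdash VC$, for these rules and all formulas $C$.

\begin{theorem}[Beklemishev]\label{main}
For all words $A,B$ over $\Sigma$, $A\tto_R B$ iff $Ap\vdash_{L_R}Bp$.
\end{theorem}

\noindent\textbf{Proof.} (only if) Consider a step from $XUY$ to $XVY$. From
the axiom $UYp\vdash VYp$ we get $XUYp\vdash XVYp$ by using the modal rule once
for each letter of $X$. Consecutive steps are joined by syllogism, and the case
of no steps is the axiom $Ap\vdash Ap$.

(if) We prove a statement about all sequents.

\begin{lemma}\label{paths}
If $C\vdash_{L_R}D$, then every path of $D$ is derivable from some path of $C$.
\end{lemma}

\noindent\textbf{Proof.} Induction on the proof of the sequent.

\begin{itemize}
\item \emph{An axiom of $\Kp$.} Every path of the right-hand side is itself a
path of the left-hand side.

\item \emph{An axiom $UC\vdash VC$.} A path of $VC$ has the form $VZ$ with
$Z\in w(C)$. It is obtained in one step from the path $UZ$ of $UC$.

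\item \emph{From $C\vdash D$ and $D\vdash E$ to $C\vdash E$.} Given $Z\in w(E)$,
the induction hypothesis supplies first $Y\in w(D)$ and then $X\in w(C)$ such
that $X\tto_R Y\tto_R Z$.

\item \emph{From $C\vdash D$ and $C\vdash E$ to $C\vdash D\land E$.} A path of
$D\land E$ is a path of $D$ or of $E$. Apply the induction hypothesis to the
corresponding premiss.

\item \emph{From $C\vdash D$ to $aC\vdash aD$.} A path of $aD$ has the form $aY$
with $Y\in w(D)$. The induction hypothesis gives $X\in w(C)$ with $X\tto_R Y$.
Then $aX\in w(aC)$ and $aX\tto_R aY$. \hfill$\Box$
\end{itemize}

Now suppose $Ap\vdash_{L_R}Bp$. The word $B$ is a path of $Bp$, and the only
path of $Ap$ is $A$. Hence $A\tto_R B$, and Theorem~\ref{main} is proved.
\hfill$\Box$

\medskip
There is a finite system $R$ over a finite alphabet for which the relation
$\tto_R$ is undecidable (see \cite[Chapter~7]{DSW}). Applying
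Theorem~\ref{main} to it gives the following, as in \cite{Bek}.

\begin{corollary}
Some normal strictly positive logic with finitely many modalities and finitely
many axioms is undecidable.
\end{corollary}

\section{Deep inference derivations}

The argument of \cite{Bek} also relates individual derivations in $R$ to those
of a deep inference calculus for $L_R$. Paths give this too, with a bound on
length. The calculus has the \emph{logical rules}
$$\frac{D}{D\land D}\,,\qquad \frac{D\land E}{D}\,,\qquad
  \frac{D\land E}{E}\,,\qquad \frac{D}{\top}$$
and, for each $U\mapsto V$ in $R$, the \emph{$R$-rule} leading from $UD$ to
$VD$. A \emph{context} $C[\ ]$ is a formula with exactly one hole. A rule
leading from $D$ to $E$ is applied by passing from $C[D]$ to $C[E]$, for any
context, and a \emph{derivation} is a finite succession of such applications.

\begin{theorem}\label{deep}
Let $A,B$ be words. If $Bp$ has a deep inference derivation from $Ap$ with $n$
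applications of $R$-rules, then $A$ rewrites to $B$ in at most $n$ steps.
\end{theorem}

\noindent\textbf{Proof.} Given a context $C[\ ]$, let $X$ list the modalities
having the hole in their scope, outermost first. An occurrence of $p$ in $C[D]$
lies either outside or inside the hole, so
$$w(C[D])=w(C[\top])\cup X\,w(D).$$
In a logical rule every path of the conclusion is a path of the premiss. By the
displayed equation, the same holds when the rule is applied in a context. When
an $R$-rule takes $C[UD]$ to $C[VD]$, a path of $C[VD]$ either lies in
$w(C[\top])$, and so is a path of $C[UD]$, or has the form $XVZ$ with
$Z\in w(D)$, and so is obtained in one step from the path $XUZ$ of $C[UD]$.

Start with the path $B$ of the last formula and go backwards through the
derivation, choosing in this way a path of each formula. The chosen word changes
only at applications of $R$-rules, each time by one rewriting step. We end with
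a path of $Ap$, which must be $A$. \hfill$\Box$

\medskip
Appending $p$ to each word of this rewriting gives a derivation of $Bp$ from
$Ap$ by $R$-rules alone. In particular, we recover the elimination of the
conjunction rules \cite[Lemma~4.2]{Bek}.

\bigskip
Theorem~\ref{main} and its corollary belong to \cite{Bek}, and our proof of the
easy direction is the one given there. For the other direction,
Lemma~\ref{paths} replaces the translation into deep inference and both
elimination lemmas \cite[Lemma~3.1, Theorem~4, Lemmas~4.1 and~4.2]{Bek}.

Representing a formula by a finite set of words is not a new idea. It is the
usual normal form in the description logic $\mathcal{FL}_0$, where the
modalities are boxes and distribute over conjunction; see Baader and Narendran
\cite{BN}. Baader and Th\'eron \cite{BT} study that logic with role-value maps,
which are inclusions between words of roles, and obtain decidability and
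undecidability results. Diamonds do not distribute over conjunction, so here a
formula is in general not determined up to equivalence by its paths. Our point
is that this does no harm: the rules for diamonds respect paths, and for the
formulas $Ap$ and $Bp$ nothing is lost.

In modal logic with all boolean connectives, the link with rewriting goes back
to Shehtman \cite{She}, Fari\~nas del Cerro and Penttonen \cite{FP}, and Chagrov
and Shehtman \cite{CS}. As explained in \cite{Bek}, the arguments of
\cite{She,CS} are semantic. The strictly positive fragments of such grammar
logics are treated by Kikot et al.\ \cite{KKTWZ}. One may therefore try to
prove Theorem~\ref{main} by refuting $Ap\vdash Bp$ in a Kripke frame for $L_R$.
This cannot work for all $R$. Take $R=\{a\mapsto\eps\}$, whose logic is known to
be Kripke incomplete (see \cite[Section~2]{Bek} and \cite[Example~1]{KKTWZ}).
If $x$ sees $y$ in a frame validating $ap\vdash p$, then making $p$ true only at
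$y$ shows that $x=y$. Hence every such frame validates $ap\vdash aap$, although
$a$ does not rewrite to $aa$.

The semantic method can be adapted to such rules by using a single model on
words instead of a frame: let $X$ see $Y$ along $a$ when $X\tto_R aY$, and let
$p$ hold at $X$ when $X\tto_R\eps$. Besides the induction on proofs establishing
soundness, one then shows by induction on formulas that truth is inherited
backwards along $\tto_R$, and determines by induction on $U$ where a formula
$UC$ is true. With paths, whose definition does not involve $R$, only the
induction on proofs remains.

\begin{thebibliography}{9}

\bibitem{BN}
F.~Baader and P.~Narendran.
\newblock Unification of concept terms in description logics.
\newblock {\em Journal of Symbolic Computation}, 31(3):277--305, 2001.

\bibitem{BT}
F.~Baader and C.~Th\'eron.
\newblock Role-value maps and general concept inclusions in the minimal
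description logic with value restrictions or revisiting old skeletons in the
DL cupboard.
\newblock {\em KI -- K\"unstliche Intelligenz}, 34(3):291--301, 2020.

\bibitem{Bek}
L.D. Beklemishev.
\newblock A note on strictly positive logics and word rewriting systems.
\newblock arXiv:1509.00666, 2015.

\bibitem{CS}
A.V. Chagrov and V.B. Shehtman.
\newblock Algorithmic aspects of propositional tense and modal logics.
\newblock In {\em Lecture Notes in Computer Science}, volume 933, pages
442--455. Springer, 1995.

\bibitem{DSW}
M.~Davis, R.~Sigal, and E.J. Weyuker.
\newblock {\em Computability, Complexity, and Languages}, 2nd edition.
\newblock Academic Press, 1994.

\bibitem{FP}
L.~Fari\~nas del Cerro and M.~Penttonen.
\newblock Grammar logics.
\newblock {\em Logique et Analyse}, 121--122:123--134, 1988.

\bibitem{KKTWZ}
S.~Kikot, A.~Kurucz, Y.~Tanaka, F.~Wolter, and M.~Zakharyaschev.
\newblock Kripke completeness of strictly positive modal logics over
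meet-semilattices with operators.
\newblock {\em Journal of Symbolic Logic}, 84(2):533--588, 2019.
\newblock arXiv:1708.03403.

\bibitem{She}
V.B. Shehtman.
\newblock Undecidable propositional calculi.
\newblock In {\em Problems of Cybernetics. Non-classical Logics and their
Applications}, pages 74--116. Moscow, 1982. In Russian.

\end{thebibliography}

\end{document}
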